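# Funding Public Goods with Changing Experts: Tight Ranking Regret for Social Welfare

Claude

*Autonomous unpublished manuscript*

***Abstract*—A blockchain community can fund public goods by following a panel of $n$ experts whose membership changes $m$ times in $T$ rounds. Li et al. proved that this can be done with ranking regret $O(\sqrt{(m+1)T\ln n})$. Their theorem needs the loss of every expert in every round, so it is applied to prediction errors rather than to social welfare. We prove a ranking regret theorem for welfare itself, using only the realized value of each project. For bounded concave value functions, with $T$ and $m$ known, the minimax expected regret is $\Theta(\min\{T,\sqrt{(m+1)T\Lambda\ln n}\})$, where $\Lambda=\ln\min\{n,\,2+T/((m+1)\ln n)\}$. The upper bound holds against an adaptive adversary, for a protocol that always adopts one expert's advice. The lower bound holds for every protocol, even against an oblivious adversary with honest experts. The factor $\Lambda$ can be removed if a second funding level is evaluated in each round. It can also be removed if curvature is bounded above and below, the advice is interior, and unadvised levels may be funded.**

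***Index Terms*—Public goods, expert advice, ranking regret, social welfare, bandit feedback.**

## I. Introduction

Blockchain ecosystems depend on clients, libraries and documentation that no single user has reason to pay for. A community that pools money for such projects must decide how much each receives. Quadratic funding [2] leaves the decision to donors. Li et al. [1] instead proposed a human oracle, in which experts recommend funding levels and one recommendation is adopted according to reputation.

Their main theorem concerns a panel of $n$ experts with $m$ substitution rounds among $T$ rounds. It bounds the regret against the best ranking of experts by $\sqrt{2(m+1)T\ln n}$. For arbitrary, fully observed losses, this order cannot be lowered. The goal stated in [1], however, is social welfare, and two problems separate the theorem from that goal.

1) *The feedback.* The theorem requires every expert's loss. A project is funded only once, so the welfare of the rejected recommendations is never seen.

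2) *The objective.* To obtain full feedback, [1] scores experts by how well they predict the value of the funded project. A good predictor can be a poor adviser. Section V gives an instance with two honest experts on which that protocol has welfare regret linear in $T$.

Our main contribution is a ranking regret theorem that resolves both problems. Suppose that value functions are concave and bounded, that $T$ and $m$ are known, and that only the value at the funded level is observed. We show that the minimax expected ranking regret in welfare is

$$\Theta\Big(\min\Big\{T,\ \sqrt{(m+1)\,T\,\Lambda\ln n}\Big\}\Big),\qquad \Lambda=\ln\min\Big\{n,\ 2+\frac{T}{(m+1)\ln n}\Big\},\tag{1}$$

with universal constants, for all $n\ge2$ and $0\le m<T$. When $T\ge(m+1)n\ln n$, this is $\Theta(\sqrt{(m+1)T}\,\ln n)$. Observing one loss in place of $n$ therefore costs a factor of order at most $\sqrt{\ln n}$, and on long horizons this cost is unavoidable.

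The best bound that we know how to obtain from earlier methods has $\ln T$ in place of $\Lambda$ (Section II-B). To our knowledge, both the removal of $\ln T$ and the matching lower bound are new, even for a fixed panel. We also give two conditions under which the welfare regret has the same order as the bound of [1].

Section II reviews earlier work and credits the techniques we use. Section III describes the model and the protocol, and Section IV proves the bounds. Section V compares the guarantees, and Section VI concludes.

## II. Background and Related Work

### A. Prediction with Expert Advice

Hedge weights each expert in proportion to $e^{-\eta\cdot(\text{cumulative loss})}$. For $n$ experts and any $\tau$ loss vectors in $[0,1]^n$, its regret is at most

$$\frac{\ln n}{\eta}+\frac{\eta\tau}{8}\tag{2}$$

[3, Theorem 2.2]. Kleinberg et al. [4] studied regret against the best ranking when availability varies. Shayestehmanesh et al. [5] determined its order for shrinking panels, and Mourtada and Maillard [6] studied tracking for growing panels. Li et al. [1] treated substitutions.

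We use two devices from [5]. The upper bound restarts whenever the panel changes, and the lower bound removes the best expert of each period.

### B. Bandit Feedback and Concave Rewards

Treating experts as unrelated arms gives regret $O(\sqrt{nT\ln n})$ for a fixed panel [7]. For Lipschitz rewards on an interval, smoothing gives $O(T^{2/3}(\ln n)^{1/3})$ [8].

Concavity allows better rates. Bubeck et al. [9] obtained regret $\tilde O(\sqrt T)$ against a fixed action in one dimension, and Bubeck, Eldan and Lee [10] introduced a kernel method for the problem. See [11] for a survey. Recent work improves the dependence on the dimension [12], [13] and sharpens one-dimensional stochastic optimization [14]. These results compare with a fixed action, whereas our experts change their advice in every round.

The closest work is [10]. Its one-dimensional kernel spreads each action toward the current mean. Combining that kernel with Exp4 [7] is routine, and gives $O(\sqrt{T\ln n\ln T})$ against an oblivious adversary. Our Lemma 1 is a discrete form of this kernel. The idea of tying its finest scale to the spread of the weights also comes from [10].

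### C. Reputation Updates

Our update has the product form, with individual learning rates, of Gaillard et al. [15]. Variance bonuses and damped importance weights are standard tools against adaptive adversaries [7], [16], [17]. Paying for one cost with a negative regret term is an idea used in [18].

What we add is a rule that permanently slows an expert once her bonuses reach a budget. Together with Lemma 1, it removes the factor $\ln T$.

Section IV-C uses linearization [19], one-point gradient estimates [20], the use of curvature to offset variance [21], and two-point feedback [22].

## III. Model

Projects $t=1,\dots,T$ arrive in sequence. Funding project $t$ at level $f$ produces value $V^t(f)$ and net social welfare

$$U^t(f)=V^t(f)-f.$$

We assume that $V^t$ is concave and, after a change of units, that funding levels and values lie in $[0,1]$. In [1], $V^t$ is also smooth and increasing, with $V^t(0)=0$. Our main upper bound does not need these properties, and our lower bound respects them.

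### A. Protocol Outline

In round $t$, an adversary chooses a panel $E_t$ of $n\ge2$ experts, their advice $c_{t,i}\in[0,1]$, and the function $V^t$. It may use everything that happened in earlier rounds. The protocol sees the panel and the advice, chooses $f_t$ with fresh randomness, and observes $V^t(f_t)$. The adversary is *oblivious* if it fixes all its choices before play.

For a ranking $\pi$ of all experts, let $\sigma^\pi(t)$ be the highest-ranked member of $E_t$. The *welfare ranking regret* is

$$R_\Pi(T)=\max_\pi\sum_{t=1}^T U^t(c_{t,\sigma^\pi(t)})-\sum_{t=1}^T U^t(f_t).\tag{3}$$

We bound $\mathbb E R_\Pi(T)$, with the maximum inside the expectation. For a protocol that adopts one expert's advice, this is twice the expected ranking regret of [1] for the losses

$$l_{t,i}=\tfrac12\big(1-U^t(c_{t,i})\big)\in[0,1].$$

Let $\ell_t$ be the piecewise linear interpolant of the points $(c_{t,i},l_{t,i})$ on $[\min_i c_{t,i},\max_i c_{t,i}]$. It is convex and takes values in $[0,1]$. We write $\langle Q,\ell_t\rangle$ for its mean under a distribution $Q$, and we omit $t$ when discussing a single round.

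**TABLE I. Main notation**

| Symbol | Meaning |
|---|---|
| $r_i,\ \eta_i$ | Reputation and learning rate of expert $i$ |
| $p_i$ | Weight of expert $i$, proportional to $\eta_i r_i$ |
| $\mu,\ \epsilon$ | Center and finest scale of the funding grid |
| $Q_i,\ q$ | Grid distribution of expert $i$, and their mixture |
| $b_i,\ B$ | Bonus of expert $i$, and the bonus budget |

### B. Protocol Initialization

The protocol has one parameter $\eta\in(0,1/8]$. Put

$$B=\frac n\eta\ln(2n^3).$$

Every expert starts in the *fast* state, with $r_i=1$ and $\eta_i=\eta$. Her accumulated bonus starts at zero.

### C. Expert Selection

In each round, set

$$p_i=\frac{\eta_i r_i}{\sum_k\eta_k r_k},\qquad \mu=\sum_i p_ic_i,\qquad \epsilon=\frac12\sum_i p_i(c_i-\mu)_+=\frac12\sum_i p_i(\mu-c_i)_+ .\tag{4}$$

All weights stay positive, by Lemma 2 below. If $\epsilon=0$, all advice coincides, and the protocol follows it and makes no update. Such rounds add no regret, and we ignore them from now on.

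Otherwise, form the grid

$$\{\mu\}\cup\{\mu\pm2^k\epsilon:\ k=0,1,2,\dots\}.$$

To *round* a number to a discrete set means to choose randomly between its two neighbors in the set, preserving the mean. A number already in the set is unchanged.

Let $Q_i$ be the law of $(\mu+c_i)/2$ rounded to the grid, and let $q=\sum_ip_iQ_i$. The protocol draws $Y\sim q$, rounds $Y$ to the set of advised levels, and selects an expert who advised the result. The observed loss $L$ of that expert satisfies $\mathbb E[L\mid Y]=\ell(Y)$.

Define

$$g_i=\langle q,\ell\rangle-\langle Q_i,\ell\rangle .$$

**Lemma 1.** *Each $Q_i$ is supported in $[\min_kc_k,\max_kc_k]$, and the following statements hold.*

*(1) For every $i$, $\langle q,\ell\rangle-l_i\le2g_i$.*

*(2) Fix an integer $J\ge0$, and call a grid point $y$ outer if $|y-\mu|>2^J\epsilon$. Exactly $2J+3$ grid points are not outer. The outer points have total $q$-mass at most $2^{-J}$. If $Q_i$ gives mass to an outer point, then $p_i<2^{-J}$.*

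*Proof.* By (4), both $\mu\pm\epsilon$ lie in the range of the advice. Fix $i$ and assume, by symmetry, that $d=c_i-\mu\ge0$. If $d\ge\epsilon$, then $[\mu+d/2,\mu+d]$ contains a grid point, so $Q_i$ is supported in $[\mu,c_i]$. If $d<\epsilon$, it is supported in $\{\mu,\mu+\epsilon\}$. This proves the claim about supports.

Rounding to the grid never crosses $\mu$. Hence

$$\mathbb E(Y-\mu)_+=\mathbb E(\mu-Y)_+=\epsilon.\tag{5}$$

Let $s_+=(\ell(\mu+\epsilon)-\ell(\mu))/\epsilon$ and $s_-=(\ell(\mu)-\ell(\mu-\epsilon))/\epsilon$, so that $s_+\ge s_-$. Since $Y=\mu$ or $|Y-\mu|\ge\epsilon$, convexity gives

$$\ell(Y)\ge\ell(\mu)+s_+(Y-\mu)_+-s_-(\mu-Y)_+ .$$

Taking expectations,

$$\langle q,\ell\rangle\ge\ell(\mu)+\epsilon(s_+-s_-).\tag{6}$$

If $d\ge\epsilon$, bounding $\ell$ by its chord on $[\mu,c_i]$ gives $2\langle Q_i,\ell\rangle-l_i\le\ell(\mu)$. If $d<\epsilon$, then $2\langle Q_i,\ell\rangle=2\ell(\mu)+ds_+$ and $l_i\ge\ell(\mu)+ds_-$, so

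$$2\langle Q_i,\ell\rangle-l_i\le\ell(\mu)+d(s_+-s_-).$$

In both cases (6) yields $2\langle Q_i,\ell\rangle-l_i\le\langle q,\ell\rangle$, which is statement (1).

The count in statement (2) is immediate. Outer points are at distance at least $2^{J+1}\epsilon$ from $\mu$, so (5) and Markov's inequality bound their mass. Finally, if $Q_i$ gives mass to an outer point, then $|c_i-\mu|>2^{J+1}\epsilon$, whereas $p_i|c_i-\mu|\le2\epsilon$ by (4). □

### D. Evaluation and Reputation Update

After observing $L$, the protocol computes

$$z_i=\frac{Q_i(Y)}{q(Y)},\qquad \hat z_i=\min\Big\{z_i,\frac1{4\eta_i}\Big\},\qquad b_i=\sum_{y:\,q(y)>0}Q_i(y)\min\Big\{1,\frac{4\eta_iQ_i(y)}{q(y)}\Big\}.\tag{7}$$

It then sets

$$\hat l_i=L\hat z_i-2b_i,\qquad u_i=\eta_i\Big(\sum_kp_k\hat l_k-\hat l_i\Big),\qquad r_i\leftarrow r_i(1+u_i).\tag{8}$$

If the accumulated bonus of a fast expert has now reached $B$, she becomes *slow*. Her learning rate changes to $\eta/n$, and her reputation is reset to $1$.

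**Lemma 2.** *Update (8) preserves $\sum_ir_i$ and satisfies $u_i\ge-1/2$. Put $\gamma=36\eta+3\sum_kp_kb_k$. Conditionally on the past and on the adversary's choices for the round,*

$$\mathbb E\Big[\frac1{1+u_i}\Big]\le\exp\big(-\eta_i(g_i+b_i-\gamma)\big).$$

*Proof.* Since $p_i$ is proportional to $\eta_ir_i$, we have $\sum_ir_iu_i=0$.

Write $u_i=\eta_i(a_i-L\hat z_i)$, where $a_i=\sum_kp_k\hat l_k+2b_i$. Because $\sum_kp_kz_k=1$ and $0\le b_k\le1$, we have $a_i\in[-2,3]$. Thus $u_i\ge-2\eta-1/4\ge-1/2$.

By (7), $b_i=\mathbb E[z_i\min\{1,4\eta_iz_i\}]=4\eta_i\mathbb E[z_i\hat z_i]$. It follows that

$$\mathbb E[z_i-\hat z_i]\le b_i,\qquad 4\eta_i\mathbb E\hat z_i^2\le b_i .$$

Also $\mathbb E[Lz_i]=\langle Q_i,\ell\rangle$, so

$$\langle Q_i,\ell\rangle-3b_i\le\mathbb E\hat l_i\le\langle Q_i,\ell\rangle-2b_i .$$

Therefore

$$\mathbb Eu_i\ge\eta_i\Big(g_i+2b_i-3\sum_kp_kb_k\Big),\qquad 2\mathbb Eu_i^2\le\eta_i^2\big(36+4\mathbb E\hat z_i^2\big)\le\eta_i(36\eta+b_i).$$

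Now apply

$$\frac1{1+u}\le1-u+2u^2\qquad(u\ge-1/2),\tag{9}$$

followed by $1-x\le e^{-x}$. □

### E. Static Setting and Dynamic Setting

In the *static setting* the panel never changes, and (3) is the regret against the best expert. In the *dynamic setting*, $E_t\ne E_{t-1}$ in at most $m<T$ rounds. Any number of experts may be replaced in such a round. These rounds divide time into at most $m+1$ *periods*. As in [1], $T$ and $m$ are available for tuning $\eta$.

**Algorithm 1: Investment protocol for both settings**

For $t=1,\dots,T$:

1. If $t=1$ or the panel has changed, initialize all its members as in Section III-B.
2. Collect the advice and compute (4). If $\epsilon=0$, fund the common level and end the round.
3. Draw $Y\sim q$, round it to an advised level $f_t$, and fund the project at $f_t$.
4. Observe $V^t(f_t)$ and put $L=(1+f_t-V^t(f_t))/2$.
5. Apply (7) and (8), and add $b_i$ to each expert's accumulated bonus.
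6. Make slow every fast expert whose accumulated bonus is at least $B$, setting $\eta_i=\eta/n$ and $r_i=1$.

Each $Q_i$ has at most two atoms, so a round takes $O(n\log n)$ operations, counting a logarithm as one operation. The experts submit no value predictions.

## IV. Theoretical Analysis

For $x>0$, define

$$\Lambda(x)=\ln\min\{n,\ 2+x/\ln n\},\qquad \Psi(x)=\min\big\{x,\ \sqrt{x\Lambda(x)\ln n}\big\}.$$

The rate in (1) is $(m+1)\Psi(T/(m+1))$. The function $\Psi$ is nondecreasing. Since $\Lambda(x/2)\ge\Lambda(x)/2$, it also satisfies $\Psi(x/2)\ge\Psi(x)/2$.

### A. Analysis for the static setting

As in [1], an expert is *honest* if her advice maximizes $\widehat V(f)-f$ for the estimate $\widehat V$ that she reports.

**Theorem 1.** *There is a universal $c>0$ with the following property. For all $n\ge2$ and $T\ge1$, some distribution over oblivious static instances forces*

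$$\mathbb ER_\Pi(T)\ge c\,\Psi(T)$$

*for every protocol. The value functions are smooth, increasing and concave, and vanish at zero. The experts are honest. The protocol may fund any level in $[0,1]$ and may see every expert's entire estimate.*

The construction hides one perfect adviser, whose advantage is spread equally over about $\Lambda(T)$ scales. A protocol that has not identified her loses on all these scales. Yet the information gained per unit of welfare spent does not grow with the number of scales.

*Proof.* By conditioning on its random seed, we may assume that the protocol is deterministic. We first use functions with one kink, and remove the kink in Step 6.

*Step 1: value functions.* Fix smooth, concave, nondecreasing functions $v$ and $\psi$ on $[0,1]$ such that:

- $v(f)=f$ on $[0,1/2]$, $v'\ge1/4$ everywhere, and $v(1)\le7/8$;
- $\psi(0)=0$, and $\psi=1$ on $[1/8,1]$.

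For $x,\xi\in[0,1]$, define

$$\phi_x(y)=\frac{1+x-|y-x|}{4},\qquad V_{x,\xi}(f)=v(f)+\frac18\Big[\xi\psi(f)+\xi(1-\xi)\phi_x(4f-1)\Big].$$

On $[-1,3]$ we have $|\phi_x|\le1/2$, and $\phi_x(-1)=0$. The term containing $\phi_x$ has slope at most $1/32$ in absolute value. Hence $V_{x,\xi}$ is concave and increasing, vanishes at zero, and is at most $1$.

For every $\xi$, the level $(1+x)/4$ maximizes $V_{x,\xi}(f)-f$. An expert who advises this level reports the estimate $\int_0^1V_{x,\xi}\,d\xi$. She is honest, and her estimate reveals nothing beyond her advice.

Let $\xi$ be uniform on $[0,1]$, and put $y=(4f-1)_+$. Since $\mathbb E\,\xi(1-\xi)=1/6$, funding $f$ instead of $(1+x)/4$ loses expected welfare at least

$$|y-x|/192.\tag{10}$$

We claim that the observation carries little information:

$$\mathrm{KL}\big(\text{law of }V_{x,\xi}(f)\ \big\|\ \text{law of }V_{0,\xi}(f)\big)\le54\min\{x,y\}^2.\tag{11}$$

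Note that $\phi_x(4f-1)-\phi_0(4f-1)=\min\{x,y\}/2$. For $f\le1/8$, the two laws therefore coincide. For $f>1/8$, the observation is a known invertible function of $\xi+\xi(1-\xi)u$, where $u=\phi_x(4f-1)$. For $|u|\le1/2$, this variable has density

$$h_u(z)=\big((1+u)^2-4uz\big)^{-1/2}\in[2/3,2],\qquad z\in[0,1].$$

Moreover $|\partial_uh_u(z)|=|1+u-2z|\,h_u(z)^3\le12$. Thus

$$\mathrm{KL}(h_u\|h_{u'})\le\int_0^1\frac{(h_u-h_{u'})^2}{h_{u'}}\,dz\le216(u-u')^2,$$

which proves (11).

*Step 2: small panels.* Suppose $n<2^{16}$. One expert always advises $1/4$, and the others advise $1/2$. Let $V^t=V_{x_t,1/2}$, where the $x_t$ are independent fair bits. Then

$$U^t(f)\le\frac1{16}+\frac{1+x_t-|4f-1-x_t|}{128},$$

with equality at the two advised levels.

Every protocol has $\mathbb E|4f_t-1-x_t|\ge1/2$. A sum of $T$ independent fair signs has expected absolute value at least $\sqrt{T/2}$, by Khintchine's inequality. So the better advised level has expected total distance at most $T/2-\sqrt{T/8}$. The expected regret is at least $\sqrt{T/8}/128$. This suffices, because $\Psi(T)\le12\sqrt T$ here.

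*Step 3: large panels.* Suppose $n\ge2^{16}$. Put

$$s=\max\Big\{1,\frac T{\ln n}\Big\},\qquad K=\Big\lfloor\log_2\min\Big\{\frac{n^{1/4}}8,\ 8\sqrt s\Big\}\Big\rfloor,\qquad \theta=\frac1{64\sqrt{Ks}} .$$

Then $K\ge1$ and $K=\Omega(\Lambda(T))$. For $1\le k\le K$, let $x_k=2^{k+3}\theta$ and $\rho_k=2^{-k-3}$. These choices give

$$x_K\le1,\qquad \frac{x_K}{\sqrt n}\le\frac\theta{16},\qquad \frac{x_K^2}{\sqrt n}\le\theta^2,\qquad K\theta^2T\le\frac{\ln n}{4096}.\tag{12}$$

Let $X$ equal $x_k$ with probability $\rho_k$, and $0$ otherwise. Then $\mathbb EX=K\theta$. For every $y\ge0$,

$$\mathbb E\min\{X,y\}\le\frac y8,\qquad \mathbb E\min\{X,y\}^2=\theta\Big(\sum_{x_k\le y}x_k+\sum_{x_k>y}\frac{y^2}{x_k}\Big)\le4\theta y.\tag{13}$$

Draw independently a uniform index $I\in\{1,\dots,n\}$, copies $X_{t,i}$ of $X$, and uniform variables $\xi_t\in[0,1]$. Set

$$c_{t,i}=(1+X_{t,i})/4,\qquad V^t=V_{X_{t,I},\,\xi_t}.$$

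Write $y_t=(4f_t-1)_+$.

*Step 4: stopping the likelihood ratios.* Let $P_i$ be the law of the advice and observations given $I=i$. Let $P_0$ be their law when the advice is drawn in the same way but $V^t=V_{0,\xi_t}$. Let $Z_{t,i}$ be the likelihood ratio of $P_i$ to $P_0$ through round $t$.

Let $\tau_i$ be the first round with $Z_{t,i}>\sqrt n$, or $T$ if there is none. Put $\tau=\tau_I$ and $A=\mathbb E\sum_{t\le\tau}y_t$.

Fix $t$, and define

$$\omega_i=\frac{Z_{t-1,i}\,\mathbf 1\{t\le\tau_i\}}n\le\frac1{\sqrt n},\qquad W=\sum_i\omega_i,\qquad N_k=\sum_i\omega_i\mathbf 1\{X_{t,i}=x_k\}.$$

Under each of our measures, the advice in round $t$ has the same law and is independent of earlier rounds. The value $y_t$ depends only on this advice and on earlier rounds. Hence, for $a\in\{1,2\}$,

$$\mathbb E\big[\mathbf 1\{t\le\tau\}\min\{X_{t,I},y_t\}^a\big]=\mathbb E_0\sum_kN_k\min\{x_k,y_t\}^a,\qquad \mathbb E\big[\mathbf 1\{t\le\tau\}y_t\big]=\mathbb E_0[Wy_t].$$

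Given earlier rounds, $N_k$ has mean $\rho_kW$ and variance at most $\rho_kW/\sqrt n$. For $w>0$ we have $(N-2w)_+\le(N-w)^2/(4w)$, and $W=0$ forces $N_k=0$. It follows that

$$\mathbb E_0(N_k-2\rho_kW)_+\le\frac1{4\sqrt n}.$$

However $y_t$ depends on the advice, we have the pointwise bound

$$\sum_kN_k\min\{x_k,y_t\}^a\le2W\sum_k\rho_k\min\{x_k,y_t\}^a+\sum_kx_k^a(N_k-2\rho_kW)_+ .$$

Take expectations and sum over $t$. Using $\sum_kx_k^a\le2x_K^a$, (12) and (13), we obtain

$$\mathbb E\sum_{t\le\tau}\min\{X_{t,I},y_t\}\le\frac A4+\frac{\theta T}{32},\qquad \mathbb E\sum_{t\le\tau}\min\{X_{t,I},y_t\}^2\le8\theta A+\frac{\theta^2T}2 .\tag{14}$$

*Step 5: regret and information.* The variable $X_{t,I}$ is independent of the event $\{t\le\tau\}$. Use (10), the identity $|y-x|=y+x-2\min\{x,y\}$, and (14). This gives

$$192\,\mathbb ER_\Pi(T)\ge\mathbb E\sum_{t\le\tau}|y_t-X_{t,I}|\ge\frac A2+K\theta\,\mathbb E\tau-\frac{\theta T}{16}.\tag{15}$$

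The chain rule for relative entropy, with (11) and (14), gives

$$\mathbb E\ln Z_{\tau,I}\le432\,\theta A+27\theta^2T.$$

On $\{\tau<T\}$ we have $\ln Z_{\tau,I}>\frac12\ln n$. The negative part of the logarithm satisfies

$$\mathbb E_i(\ln Z_{\tau_i,i})_-=\mathbb E_0\big[Z_{\tau_i,i}(\ln Z_{\tau_i,i})_-\big]\le1/e.$$

Both $1/e$ and $27\theta^2T$ are at most $(\ln n)/16$. Consequently

$$\frac{\ln n}2\,\Pr(\tau<T)\le432\,\theta A+\frac{\ln n}8 .\tag{16}$$

If $\Pr(\tau<T)\le1/2$, then $\mathbb E\tau\ge T/2$. Otherwise (16) and (12) give $A\ge(\ln n)/(3456\,\theta)>K\theta T$. In either case, (15) yields

$$192\,\mathbb ER_\Pi(T)\ge\frac7{16}K\theta T=\frac7{1024}\,T\sqrt{K/s}=\Omega(\Psi(T)).$$

*Step 6: smoothness.* In $\phi_x$, replace $|\cdot|$ by a smooth, even, convex function that agrees with it outside $[-\nu,\nu]$, where $0<\nu\le1/2$. The resulting value functions are smooth. They keep their range, monotonicity, concavity and optimal funding levels, and they still do not depend on $x$ when $f\le1/8$.

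Each $\phi_x$ changes by at most $\nu/4$. Thus (10) and (11) acquire errors $O(\nu)$, while Step 2, (15) and (16) acquire errors $O(\nu T)$. Taking $\nu$ small enough in terms of $n$ and $T$ completes the proof. □

For the upper bound, fix

$$J=\big\lceil\log_2\min\{n^2,1/\eta\}\big\rceil .$$

**Theorem 2.** *In the static setting, for concave $V^t:[0,1]\to[0,1]$ and any adaptive adversary, Algorithm 1 with $\eta\in(0,1/8]$ satisfies*

$$\mathbb ER_\Pi(T)\le\frac{68\ln n}\eta+(96J+336)\,\eta T.$$

*Proof.* The conditional expected loss of the protocol in round $t$ is $\langle q_t,\ell_t\rangle$. Welfare differences are twice loss differences, so Lemma 1 gives

$$\mathbb ER_\Pi(T)\le4\,\mathbb E\max_i\sum_tg_{t,i}.\tag{17}$$

*Step 1: comparison with each expert.* Let $M_i$ be the product of

$$\frac{\exp\big(\eta_{t,i}(g_{t,i}+b_{t,i}-\gamma_t)\big)}{1+u_{t,i}}$$

over the rounds in which expert $i$ is fast. Let $M_i'$ be the same product over the rounds in which she is slow. Her state is determined before the random draws of the round. Lemma 2 therefore gives $\mathbb EM_i\le1$ and $\mathbb EM_i'\le1$.

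The total reputation starts at $n$. It is preserved by (8), and grows by at most $1$ at each of at most $n$ resets. So no reputation exceeds $2n$. Each state begins at reputation $1$, so the product of the factors $1+u_{t,i}$ over either state is at most $2n$. Taking logarithms,

$$\sum_{t:\ i\text{ fast}}(g_{t,i}-\gamma_t)\le\frac{\ln(2nM_i)}\eta-\sum_{t:\ i\text{ fast}}b_{t,i},$$

$$\sum_{t:\ i\text{ slow}}(g_{t,i}-\gamma_t)\le\frac n\eta\ln(2nM_i')=B+\frac n\eta\ln\frac{M_i'}{n^2}\le B+\frac{M_i'}{n\eta}.$$

If expert $i$ ever becomes slow, her fast bonuses total at least $B$ and cancel the term $B$. Otherwise the second sum is empty. Hence

$$\max_i\sum_tg_{t,i}\le\sum_t\gamma_t+\frac1\eta\Big[\ln\Big(2n\sum_iM_i\Big)+\frac1n\sum_iM_i'\Big].\tag{18}$$

*Step 2: cost of the bonuses.* In one round, a grid point $y$ contributes to $\sum_ip_ib_i$ the amount

$$\sum_ip_iQ_i(y)\min\Big\{1,\frac{4\eta_iQ_i(y)}{q(y)}\Big\}\le\min\{q(y),4\eta\}.$$

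By Lemma 1, the points that are not outer contribute at most $4\eta(2J+3)$. For the outer points there are two cases.

Case 1: $2^{-J}\le\eta$. They contribute at most their total mass, which is at most $\eta$.

Case 2: $2^{-J}>\eta$. Then $2^{-J}\le n^{-2}$ by the choice of $J$, and only experts with $p_i<n^{-2}$ contribute. For a slow expert, $p_iQ_i(y)\le q(y)$ gives $p_ib_i\le4\eta/n$. So the slow experts contribute at most $4\eta$ per round. Each expert's fast bonuses total at most $B+1$. So over all rounds, the fast experts contribute at most

$$n\cdot n^{-2}(B+1)=\frac{\ln(2n^3)}\eta+\frac1n .$$

In both cases,

$$\sum_t\gamma_t\le(24J+84)\eta T+\frac{3\ln(2n^3)}\eta+\frac3n .$$

Together with (18), this proves the pathwise inequality

$$\max_i\sum_tg_{t,i}\le(24J+84)\eta T+\frac\Xi\eta,\tag{19}$$

where

$$\Xi=\ln\Big(2n\sum_iM_i\Big)+\frac1n\sum_iM_i'+3\ln(2n^3)+\frac{3\eta}n .$$

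By Jensen's inequality and $n\ge2$,

$$\mathbb E\,\Xi\le\ln(2n^2)+1+3\ln(2n^3)+\tfrac3{16}\le17\ln n.$$

Substituting in (17) finishes the proof. □

Since $J=O(\ln n)$ for every $\eta$, the choice $\eta=1/(8\sqrt T)$ gives the following result.

**Corollary 1.** *Under the assumptions of Theorem 2, Algorithm 1 has expected welfare regret $O(\sqrt T\ln n)$. This order is optimal when $T\ge n\ln n$.*

### B. Analysis for the dynamic setting

**Theorem 3.** *For all $n\ge2$ and $0\le m<T$, some distribution over oblivious instances forces*

$$\mathbb ER_\Pi(T)\ge\frac c2\,(m+1)\,\Psi\Big(\frac T{m+1}\Big)$$

*for every protocol. The additional conditions of Theorem 1 continue to hold, and each substitution replaces only one expert.*

*Proof.* Play $m+1$ independent instances from Theorem 1, each of length $T_0=\lfloor T/(m+1)\rfloor$. After each instance except the last, replace the expert whose advice had the largest total welfare in it. This choice does not depend on the protocol's actions. In any leftover rounds, let all experts advise the optimal level for a fixed admissible function.

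Rank the $m+1$ winners first, in chronological order. During each instance the earlier winners have left, so this ranking follows the current winner. Thus $R_\Pi(T)$ is at least the sum of the static regrets.

Earlier instances are independent of the current one and act only as a random seed. Each static regret therefore has expectation at least $c\Psi(T_0)$. Finally, $T_0\ge T/(2(m+1))$ and $\Psi(x/2)\ge\Psi(x)/2$. □

**Theorem 4.** *Suppose that $V^t:[0,1]\to[0,1]$ is concave for all $t$, and that there are at most $m$ substitution rounds. Against any adaptive adversary, Algorithm 1 with $\eta\in(0,1/8]$ satisfies*

$$\mathbb ER_\Pi(T)\le\frac{68(m+1)\ln n}\eta+(96J+336)\,\eta T.$$

*Proof.* Let $D_0,\dots,D_m$ be the periods, some possibly empty. A ranking follows a single expert throughout each period. As in (17),

$$\mathbb ER_\Pi(T)\le4\,\mathbb E\sum_{j=0}^m\max_i\sum_{t\in D_j}g_{t,i}.$$

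The algorithm restarts in each period. So (19) holds for $D_j$, with $|D_j|$ in place of $T$ and with a variable $\Xi_j$ formed from products over $D_j$. Empty products equal $1$.

Whether $t\in D_j$ is determined before the random draws of round $t$. By Lemma 2, the products still have expectation at most $1$, even though the periods are chosen adaptively. Thus $\mathbb E\,\Xi_j\le17\ln n$. Sum over $j$ and use $\sum_j|D_j|=T$. □

**Corollary 2.** *For concave value functions from $[0,1]$ to $[0,1]$, $n\ge2$, and known $0\le m<T$, the minimax expected welfare ranking regret is given by (1).*

*Proof.* The lower bound is Theorem 3. For the upper bound, put $s=T/((m+1)\ln n)$. The rate in (1) equals $T\min\{1,\sqrt{\Lambda/s}\}$, and $\Lambda\ge\ln2$. We always have $R_\Pi(T)\le2T$, which settles the case $s\le1$.

For $s>1$, take $\eta=1/(10\sqrt{s\Lambda})\le1/8$. Since $1/\eta\le10(2+s)$, we have $J=O(\Lambda)$. Theorem 4 then gives $O(T\sqrt{\Lambda/s})$. □

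### C. Conditions that remove the extra logarithm

The functions in Theorem 1 have very uneven curvature, and each is evaluated only once. Changing either feature gives welfare regret of the same order as the bound of [1]. The first result also lets the protocol fund unadvised levels.

**Theorem 5.** *In the setting of Theorem 4, suppose that $0<\alpha\le-(V^t)''\le\beta$ on an interval $[a,b]\subseteq[0,1]$, for known $\alpha$ and $\beta$. Put*

$$\delta=\Big(\frac{12(m+1)\ln n}{\alpha\beta T}\Big)^{1/4}.$$

*Assume that $\delta\le2/\alpha$ and that all advice lies in $[a+\delta,b-\delta]$. Then a protocol that may fund any level, and observes only $V^t(f_t)$, achieves*

$$\mathbb ER_\Pi(T)\le5\sqrt{(\beta/\alpha)(m+1)T\ln n}.$$

*Proof.* Start each period with $r_i=1$. In each round, let $\mu$ be the reputation-weighted mean of the advice, and fund $f=\mu+\zeta\delta$ for a fair sign $\zeta$. With $F=-U^t$ and $\eta=\alpha\delta^2/4$, multiply $r_i$ by $1+u_i$, where

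$$u_i=\eta\,\zeta F(f)(\mu-c_i)/\delta .$$

The total reputation remains $n$, and $|u_i|\le\alpha\delta/4\le1/2$.

Let $\bar F(x)$ be the average of $F$ over $[x-\delta,x+\delta]$. It is $\alpha$-strongly convex on $[a+\delta,b-\delta]$. We have

$$\mathbb Eu_i=\eta\bar F'(\mu)(\mu-c_i),\qquad 2\mathbb Eu_i^2\le\frac{\eta\alpha}2(\mu-c_i)^2 .$$

By (9) and strong convexity,

$$\mathbb E\Big[\frac1{1+u_i}\Big]\le\exp\big(-\eta(\bar F(\mu)-\bar F(c_i))\big).$$

Let $M_i$ be the product of $\exp(\eta(\bar F(\mu)-\bar F(c_i)))/(1+u_i)$ over one period. As in Theorem 4, $\mathbb EM_i\le1$. Since no reputation exceeds $n$, the sum over that period satisfies

$$\mathbb E\max_i\sum_t\big(\bar F_t(\mu_t)-\bar F_t(c_{t,i})\big)\le\frac1\eta\,\mathbb E\ln\Big(n\sum_iM_i\Big)\le\frac{2\ln n}\eta .$$

Convexity and Taylor's theorem give $\mathbb EF(f)\le\bar F(\mu)+\beta\delta^2/2$ and $\bar F(c_i)\le F(c_i)+\beta\delta^2/6$. Hence

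$$\mathbb ER_\Pi(T)\le\frac{8(m+1)\ln n}{\alpha\delta^2}+\frac23\beta\delta^2T=\frac8{\sqrt3}\sqrt{(\beta/\alpha)(m+1)T\ln n}.\qquad\square$$

**Theorem 6.** *In the setting of Theorem 4, suppose that after funding a project the protocol also learns $V^t$ at one other advised level of its choice. Then a protocol that always adopts an expert's advice achieves*

$$\mathbb ER_\Pi(T)\le\sqrt{2(m+1)T\ln n}.$$

*Proof.* Run Hedge afresh in each period, with weights $p$ and mean advice $\mu$. Ignore rounds in which all advice agrees. Otherwise, choose consecutive distinct advised levels $c^-\le\mu\le c^+$. Fund one of them at random, with mean $\mu$, and evaluate the other.

Let $\lambda$ be the affine function that agrees with $\ell$ at $c^\pm$. Give Hedge the losses $\tilde l_i=\max\{0,\lambda(c_i)\}$. Convexity gives $0\le\tilde l_i\le l_i$. The protocol's expected loss is

$$\lambda(\mu)=\sum_ip_i\lambda(c_i)\le\sum_ip_i\tilde l_i .$$

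Summing (2) over the periods gives $\mathbb ER_\Pi(T)\le2\big((m+1)(\ln n)/\eta+\eta T/8\big)$. Take $\eta=\sqrt{8(m+1)(\ln n)/T}$. □

## V. Performance Evaluation

The comparison in this section is analytical. No simulations are reported.

### A. Welfare under Prediction-Based Reputation

Let $V^t(f)=\sqrt f$ in every round, which is a power function of the kind simulated in [1]. Consider a fixed panel of two honest experts.

- Expert 1 reports the estimate $(4f)^{1/4}$. She advises $f=0.25$, which is optimal and yields welfare $0.25$.
- Expert 2 reports the estimate $0.8\sqrt f$. She advises $f=0.16$, which yields welfare $0.24$.

At either level, the prediction error of expert 1 exceeds $0.49$, and that of expert 2 is at most $0.1$. For every learning rate, the protocol of [1] therefore selects expert 2 with probability at least $1/2$ in each round. Its expected welfare regret is at least $T/200$. By Corollary 1, that of Algorithm 1 is $O(\sqrt T)$.

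### B. Comparison of Guarantees

Table II lists bounds on expected welfare regret. The second and third rows are obtained by restarting the cited methods at each substitution.

**TABLE II. Welfare ranking regret for bounded concave value functions**

| Protocol | Feedback per round | Regret |
|---|---|---|
| Li et al. [1] | One value and $n$ predictions | $\Omega(T)$ in the worst case |
| Experts as arms [7] | One value | $O(\sqrt{(m+1)Tn\ln n})$ |
| Kernel of [10] with Exp4 (oblivious adversary) | One value | $O(\sqrt{(m+1)T\ln T\ln n})$ |
| Algorithm 1 | One value | $O(\min\{T,\sqrt{(m+1)T\Lambda\ln n}\})$, optimal |
| Theorem 6 | Two values | At most $\sqrt{2(m+1)T\ln n}$ |

## VI. Conclusion

We have extended the ranking regret theorem of Li et al. from fully observed losses to social welfare, which is observed only at the funded level. For bounded concave value functions and known $T$ and $m$, the minimax expected regret is determined up to universal constants. It exceeds their rate by a factor of order at most $\sqrt{\ln n}$, and this factor is necessary on long horizons. A second evaluation removes the factor. So does bounded curvature, when the advice is interior and unadvised levels may be funded.

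We have not optimized the constants. The analysis also compares with the advice as submitted, and does not address the experts' incentives to report honestly.
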